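\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\BQP}{BQP}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{On 1-skeletons of large classes of tours: the exponent $1/2$ for the symmetric traveling salesperson problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On 1-skeletons of large classes of tours}
\institute{}
\maketitle

\begin{abstract}
Pyramidal tours form a class on which the traveling salesperson problem is easy and whose polytope has only small cliques in its 1-skeleton. We ask how large a class with either property can be.

For every $\varepsilon>0$ there is $\theta>0$ such that, for large $n$, the polytope of any class of at least $n^{(1/2+\varepsilon)n}$ undirected tours has a face that projects onto the Boolean quadratic polytope of order $\lceil n^\theta\rceil$. Its clique number and extension complexity are therefore $2^{\Omega(n^\theta)}$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, classes that have this size for all large $n$ cannot be searched in polynomial time, even for symmetric metric weights. The assignment neighborhood shows that $1/2$ is optimal in the statements on faces, extension complexity, and search.
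\end{abstract}

\section{Introduction}

The vertices and edges of a polytope form a graph, its \textit{1-skeleton}. The \textit{clique number} of this graph is the largest number of pairwise adjacent vertices. Following Bondarenko \cite{B83}, it has been studied as an indicator of complexity: it is polynomial for many easy problems and superpolynomial for many hard ones. For arbitrary polytopes this indicator can fail \cite{M14}.

A second indicator is the \textit{extension complexity}, the least number of facets of a polytope that projects onto the given one \cite{F15}.

The traveling salesperson problem becomes easy on certain classes of tours. For pyramidal tours, with or without step-backs, both the running time and the clique number are quadratic \cite{BN18,EOO98,N22}. Nikolaev \cite{N22} takes these examples as evidence that the 1-skeleton reflects the complexity of a class of tours. We prove that, above a certain size, every class is hard in all three senses.

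\section{Polytopes of classes of tours}

A \textit{class} is any set $F$ of Hamiltonian cycles (\textit{tours}) in the complete undirected graph on $n$ cities. Its polytope $\conv F$ is the convex hull of their characteristic vectors. In local search, a class is called a \textit{neighborhood}, and to \textit{search} it is to find its lightest tour. The class does not depend on the weights.

The pyramidal classes have $2^{\Theta(n)}$ tours. The \textit{assignment neighborhood} of Sarvanov and Doroshko \cite{SD81} is much larger. It fixes a cyclic order of $\lceil n/2\rceil$ cities and inserts the others, one each, into $\lfloor n/2\rfloor$ prescribed gaps. It has $\lfloor n/2\rfloor!=n^{(1/2-o(1))n}$ tours and is searched in time $O(n^3)$. The refinements in \cite{G99} leave the exponent $1/2$ unchanged.

Deineko and Woeginger \cite{DW00} asked whether $(\alpha n)!$ tours can be searched in polynomial time for some $\alpha>1/2$. The best published upper bound known to us is due to Gutin and Yeo \cite{GY03}. For asymmetric weights, and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, they rule out $\beta(n-k)!$ tours for fixed $\beta>0$ and $k$.

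The \textit{Boolean quadratic polytope} is
\[\BQP(m)=\conv\{(x_ix_j)_{i\le j}\mid x\in\{0,1\}^m\}.\]
It is a projection of a face of the full traveling salesperson polytope \cite{F15}. Size alone forces the same structure.

\begin{theorem}\label{main}
For every $\varepsilon>0$ there is $\theta>0$ such that, for all large $n$ and every class $F$ with $|F|\ge n^{(1/2+\varepsilon)n}$, some face of $\conv F$ has a coordinate projection equal to $\BQP(\lceil n^\theta\rceil)$.
\end{theorem}

Section~\ref{s:cons} derives the consequences. They include a negative answer to the question of Deineko and Woeginger, already for symmetric weights, if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

The proof studies adjacency in small projections of $\conv F$. If two adjacent vertices differ in three edges with unpredictable ends, many copies of this pair can be joined into $\BQP$ (Sect.~\ref{s:adj}). Otherwise, adjacent vertices change the degrees of the cities by at most two, as for matchings (Sect.~\ref{s:deg}). Using closed walks constructed in Sect.~\ref{s:walk}, we then force a subtour into a tour of $F$ (Sect.~\ref{s:sub}).

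\section{Random pieces of tours}

We argue by contradiction, so all objects depend on $n\to\infty$. We pass to subsequences without notice, allow constants to depend on the sequence, and ignore rounding. A face is identified with its set of tours. Call $F$ \textit{tame} if, for some $M=n^{o(1)}$, no face has a coordinate projection equal to $\BQP(M)$. Faces of a tame class are tame. An edge set is \textit{feasible} if a tour of $F$ contains it.

We write w.h.p. for probability $1-o(1)$. An event is \textit{positive} if its probability is bounded away from zero. Events may use extra randomness. For laws, $\lambda\preceq\nu$ means that $\lambda$ is at most $O(1)\nu$ plus a measure of mass $o(1)$.

Let $\Pr(V\mid Y)$ denote the conditional probability of the observed value of $V$.
\begin{itemize}
\item $V$ is \textit{$\alpha$-fresh} given $Y$ if $\Pr(V\mid Y)\le n^{-\alpha+o(1)}$ w.h.p. Equivalently, for every $\alpha'<\alpha$, any list of $n^{\alpha'}$ values depending on $Y$ misses $V$ w.h.p.
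\item $V$ and $V'$ are \textit{$\beta$-independent} given $Y$ if $\Pr(V\mid V',Y)\le n^{\beta+o(1)}\Pr(V\mid Y)$ w.h.p.
\end{itemize}
For any law $\sigma$, w.h.p. $\Pr(V)\ge n^{-o(1)}\sigma(V)$. Hence both notions pass from $\nu$ to any $\lambda\preceq\nu$, and they survive forgetting a part of $Y$ or of $V'$, respectively. Exponents add under the chain rule. Revealing a $\beta$-independent variable, for instance one with $n^\beta$ values, lowers freshness by at most $\beta$. Markov's inequality gives
\begin{equation}\label{info}
\Pr\left[\frac{\Pr(V\mid V',Y)}{\Pr(V\mid Y)}>n^\beta\right]\le\frac{I(V;V'\mid Y)+1}{\beta\log n}.
\end{equation}

A \textit{piece} is an edge set, possibly with labels. Our random pieces take $\exp(n^{o(1)})$ values. Fix a \textit{scale} $N=n^\gamma$. A finite list of laws of pieces is a \textit{system} if, for some $k=Nn^{-o(1)}\le N$, after drawing $k$ independent pieces from each law we can find one tour containing all but $o(k)$ of them, in expectation. A law \textit{can be added} if appending it gives a system. By subsampling, this holds for any law $\preceq$ a member, and for laws of subsets of its pieces.

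A law $\lambda$ is \textit{excluded} if no $\lambda'\preceq\lambda$ can be added, along any subsequence. Exclusion persists when the system or the piece grows.

A \textit{pattern} is a random object with $n^{O(1)}$ values, consisting of an edge set, the \textit{frame}, and a bounded list of further edges. A random family $\J$ of sublists is \textit{complete} if, for each sublist $B$, the law of $B$ together with the frame is in the system on the event $B\in\J$ and is excluded on the event $B\notin\J$. Events of vanishing probability are ignored.

Every system can be extended so that a given pattern has a complete family. Treat the sublists in turn, and add each on an event of the largest possible limiting probability, which exists by a diagonal argument. W.h.p. $\J$ is closed under taking subsets, contains what was in the system before, and avoids what was excluded before.

The next lemma is the usual conditioning argument of correlation rounding \cite{RT12}.

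\begin{lemma}\label{pin}
Let $V_1,\dots,V_k$ be exchangeable given $Y$, with at most $e^h$ values each. Let $Rk'<k$, and let $i$ be uniform in $\{0,k',\dots,(R-1)k'\}$. Given $Y,i,V_1,\dots,V_i$, the next $k'$ variables can be coupled with independent copies of $V_{i+1}$ so that the expected fraction of disagreements is at most $\sqrt{h/R}$.
\end{lemma}
\begin{proof}
The entropies $\Ent(V_{t+1}\mid Y,V_1,\dots,V_t)$ decrease and lie in $[0,h]$. Their average drop from $i$ to $i+k'$ is at most $h/R$. Apply Pinsker's inequality and couple the variables in order.\qed
\end{proof}

\begin{lemma}\label{select}
\textup{(a)} Draw $k=Nn^{-o(1)}$ pieces from each law of a system, and $k$ independent copies of a random list of $n^{o(1)}$ pieces. Suppose that, in expectation, one tour contains all but $o(k)$ of the former pieces and a member of at least $pk$ lists, where $p=\Omega(1)$. Then, on a positive event, one can choose a member of the list whose law can be added. If $p\to1$, this event holds w.h.p.

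\textup{(b)} For any $\eta=n^{-o(1)}$, the uniform mixture of a system is within $o(1)$ in total variation of a law $\nu$ whose Poisson sample, of some mean size $k=Nn^{-o(1)}$, is feasible with probability at least $e^{-\eta k}$.
\end{lemma}
\begin{proof}
Let $V_t$ record the $t$-th draw from each source and which of its pieces lie in the tour, with ties between tours broken symmetrically. Apply Lemma~\ref{pin} with $R=n^{o(1)}$ and $k'=Nn^{-o(1)}$ such that $Rk'h=o(k)$. The prefix has entropy $o(k)$ and the draws are independent, so conditioning on it changes the law of the next draw by $o(1)$ on average. Fix a typical prefix for which the probability of success remains positive, or $1-o(1)$, respectively. The conditional law of $V_{i+1}$ is a rule of choice. Of $k'$ independent successful choices, all but an arbitrarily prescribed fraction $\eta'=n^{-o(1)}$ fit into a tour in expectation. This proves (a).

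A union bound over the discarded positions shows that $(1-2\eta')k'$ independent choices are feasible with probability $e^{-O(\eta'k'\log n)}$. Take $\eta'=o(\eta/\log n)$ and a Poisson sample of mean $k'/2$ to get (b).\qed
\end{proof}

For a Poisson sample $X$ of intensity $k\nu$ put
\[Z(S)=\Pr[S\cup X\text{ is feasible}].\]
Combining such a probability with Janson's inequality is an idea of Campos and Samotij \cite{CS24}.

\begin{lemma}\label{union}
Let $C=(v_1,\dots,v_m)$ be a random tuple of pieces such that, for every nonempty $I\subseteq[m]$,
\begin{equation}\label{spread}
\operatorname{law}\big((v_i)_{i\in I}\big)\le \rho\,\Lambda^{|I|-1}\nu^{\otimes I},\qquad 4m^2\Lambda\le k.
\end{equation}
If $Z(S)\ge e^{-K}$, then $\Pr[Z(S\cup C)<0.95Z(S)]=O\big(m\sqrt{\rho(K+1)/k}\big)$.
\end{lemma}
\begin{proof}
Attach independent labels so that $k\nu(v)\le1$. Then $p_v=\Pr[v\in X]\ge k\nu(v)/2$. Regard $C$ as a set and put $p_C=\prod_{v\in C}p_v$. Let $\beta$ be the probability in question, and let $Y$ be the sum of $\Pr(C)\mathbf 1[C\subseteq X]/p_C$ over the offending sets. Then $\E Y=\beta$ and
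\[\E\big(Y\,\mathbf 1[S\cup X\text{ is feasible}]\big)\le0.95\beta Z(S).\]
Thus $\Pr[Y<0.99\beta]\ge0.04Z(S)$. Janson's inequality \cite{J90}, with weights obtained by repeating sets, bounds this probability by $\exp(-(0.01\beta)^2/2\Delta)$, where
\[\Delta=\sum_{C\cap C'\ne\emptyset}\frac{\Pr(C)\Pr(C')}{p_{C\cap C'}}\le\sum_{j\ge1}\rho\Lambda^{j-1}\Big(\frac{2m^2}k\Big)^j\le\frac{4m^2\rho}k.\]
Comparing the two bounds proves the lemma.\qed
\end{proof}

We can therefore insert independent copies of $C$ one by one, skipping those that lower $Z$ too much. With Lemma~\ref{select}(b) this gives the \textit{union rule}. Suppose that $m$ is bounded, each $v_i$ has a law $\preceq$ a member of the system, and (\ref{spread}) holds for the mixture of the system, outside an event of probability $o(1)$, with $\rho=n^{o(1)}$ and $\Lambda\le Nn^{-\Omega(1)}$. Then the law of $v_1\cup\dots\cup v_m$ can be added.

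\section{Vertex adjacency}\label{s:adj}

\begin{theorem}\label{adj}
Let $F$ be tame, let $\J$ be a complete family at scale $n^\gamma$, and let $\alpha>1-\gamma$. There is no positive event on which two adjacent vertices $A_0,A_1$ of $\conv\J$ differ in three edges $e_i\in A_{\sigma_i}\setminus A_{1-\sigma_i}$ with ends $t_i$, $i=1,2,3$, such that each $t_i$ is $\alpha$-fresh given the frame, $A_{1-\sigma_i}$, and the other two ends.
\end{theorem}

We call such ends \textit{terminals}.

\begin{proof}
Condition on such an event, fix the list positions of all the edges involved, and denote the pattern by $\omega$. Include the frame in all edge sets. A \textit{cheat} is a subset of $A_0\cup A_1$ outside $\J$. Cheats are excluded. Adding to $A_\sigma$ an edge $e\in A_{1-\sigma}\setminus A_\sigma$ gives a cheat, since $A_\sigma+e$ and $A_{1-\sigma}-e$ have the same midpoint as $A_0$ and $A_1$.

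\textit{Step 1: a template.} Let $M$ witness tameness. For $1\le i<j\le2M$ and $a,b\in\{0,1\}$ consider binary variables with
\[y_{ij}^{a0}+y_{ij}^{a1}+x_i^{1-a}=1,\qquad y_{ij}^{0b}+y_{ij}^{1b}+x_j^{1-b}=1,\]
and $x_i^0+x_i^1=1$ for all $i$. The solutions correspond to $x\in\{0,1\}^{2M}$, with $y_{ij}^{ab}=x_i^ax_j^b$.

Let $\tau=\log^6n$ and let $h$ be a large constant. For each variable take a path with edge colors $2,3,2,3,\dots$. At every second node attach an \textit{arm}, a path colored by $h(\tau+2)$ repetitions of $1,2,3$. There is one arm for each equation containing the variable. Each edge of these trees is a \textit{port} joining two nodes. Each equation is a port of color $1$ joining the ends of its two or three arms. Where a node lacks a port of some color, add one, joining it to a new \textit{dummy} node. The template is connected and has $m=n^{o(1)}$ nodes.

A node in state $\sigma\in\{0,1\}$ \textit{uses} its port of color $i$ if $\sigma=\sigma_i$. The ends of the arms of a tree are at even distances. So the assignments of states that use every port exactly once correspond to the solutions $x$.

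\textit{Step 2: blockers.} A tour has two edges at a terminal, and we want room for only one. A \textit{blocker} is an extra edge at $t_i$, included in $A_{\sigma_i}$. Initially there are none.

Given $\omega$, draw for each unblocked $t_i$ a set of $m^2$ independent edges $f$ from the law of $e_i$ given $t_i$. The \textit{candidates} are the sets $A_{\sigma_i}+f$ and the cheats. Take $\nu,k$ from Lemma~\ref{select}(b) with $\eta=m^{-3}$. Call $B$ \textit{expensive} if $Z(S\cup B)<Z(S)/m^2$. Starting with $S=\emptyset$, repeat the following $\eta k/\log n$ times: draw $\omega$ and its candidates, and add to $S$ one that is not expensive, if there is one. Throughout, $Z(S)\ge e^{-2\eta k}$.

Suppose that a step succeeds with probability at least $0.1$ at every reachable $S$. By Lemma~\ref{union} we can afterwards insert almost all of equally many pieces from each law of the system. By Lemma~\ref{select}(a), a candidate can be added on a positive event. It is not a cheat. Condition on this event, make its edge $f$ a blocker, and start again.

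After at most three restarts we find $S$ at which the probability of success is below $0.1$. Let $\pi$ be the law of $\omega$ with its blockers. On a set $\Omega$ with $\pi(\Omega)\ge0.8$, all cheats are expensive, and for each unblocked $t_i$ the set $A_{\sigma_i}+f$ is expensive with probability at least $1-m^{-2}$ over $f$.

Let $s_i$ denote $t_i$ with its blocker, if any. A blocker is one of $n^{o(1)}$ draws depending only on $t_i$. Hence $s_i$ is $(1-\alpha)$-independent of $A_{1-\sigma_i}$ and the other $s_j$ taken together. Deleting mass $o(1)$, we may assume on $\Omega$ that $\pi(\omega)\ge n^{-C}$ for a constant $C$ independent of $h$, that $\pi(A_\sigma)=O(\nu(A_\sigma))$, and that
\begin{equation}\label{loose}
\pi(s_I)\le\Lambda^{|I|-1}\prod_{i\in I}\pi(s_i),\qquad \pi(s_I\mid A_\sigma)\le\Lambda^{|I|}\prod_{i\in I}\pi(s_i).
\end{equation}
Here $\Lambda=n^{1-\alpha+o(1)}$, $I\neq\emptyset$, and in the second inequality $\sigma_i\ne\sigma$ for all $i\in I$.

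\textit{Step 3: mixing.} Let $d_i(s)$ be the mass of the elements of $\Omega$ with $s_i=s$. Let $P_i$ resample $\omega\in\Omega$ given $s_i$, and put $P=(P_1+P_2+P_3)/3$. Apply two deletions as long as possible.
\begin{itemize}
\item If $0<d_i(s)<\pi(s_i=s)/20$, delete all elements with $s_i=s$. This costs at most $0.15$ in total.
\item If a component of $P$ has a cut of conductance below $\phi=\log^{-2}n$, delete the lighter side at every value of every $s_i$. This separates the two sides and costs at most $6\phi$ times the mass of the smaller one. An element is on the smaller side $O(\log n)$ times, so the total cost is $o(1)$.
\end{itemize}
Now $\pi(\Omega)\ge1/2$, and (\ref{loose}) holds for $\pi$ restricted to $\Omega$, with $d_i$ on the right and $\Lambda$ larger by a constant factor. By Cheeger's inequality \cite{SJ89}, each component has spectral gap at least $\phi^2/2$. The $P_i$ are orthogonal projections, so
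\[\|f-P_if\|^2\le3\big(\|f\|^2-\|P_1P_2P_3f\|^2\big).\]
Thus $P_1P_2P_3$ contracts functions of mean zero by $1-\Omega(\phi^2)$. On a component of mass $r$, the kernel $(P_1P_2P_3)^\tau$ has density $(1\pm1/n)/r$ with respect to $\pi$.

\textit{Step 4: a random embedding.} Assign elements $\omega_a\in\Omega$ to the nodes so that the nodes at a port of color $i$ have the same $s_i$. They all lie in one component, of mass $r$. Choose a set of $b$ arms whose detachment from their equations leaves a tree. Give the assignment the weight
\[r^b\prod_a\pi(\omega_a)\prod_{\text{ports}}d_i(s_i)^{1-\deg(\text{port})}.\]
Summing over the interior of $\tau$ periods of a chosen arm cuts it and cancels one factor $r$, up to $1\pm1/n$. So the total weight is $(1+o(1))\pi(\Omega)$, and we normalize it. For two nodes at a port, the joint law is $O(\pi(\omega)\pi(\omega')/d_i(s_i))$.

Fix a solution $x$ and give each node the piece $A_\sigma(\omega_a)$ for its state $\sigma$. We check (\ref{spread}) for a set $I$ of nodes with prescribed pieces.

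First let the template be a rooted tree. For a branch below a port of color $i$, let $g(s)$ be the probability of its prescribed pieces given $s_i=s$, divided by the product of their $\pi$-probabilities. If the branch contains $j\ge1$ nodes of $I$, we claim that
\[\sum_sd_i(s)g(s)\le\Lambda^{j-1},\qquad\max g\le\Lambda^j,\]
the second bound being claimed only if no node of $I$ in the branch uses the port. For $j=0$ we have $g=1$.

The claims pass to products of branches at one port, because at most one node uses it. If the top node is outside $I$, they follow by induction from the first inequality in (\ref{loose}). If it is in $I$, use the bound on $\max g$ at the lower ports that it uses, and the second inequality in (\ref{loose}) at the ports that it does not use. So the density for the whole tree is at most $\Lambda^{|I|-1}$.

In general, a chosen arm with fewer than $h$ nodes of $I$ has $\tau$ periods without any, and we cut it there. Any other chosen arm can be detached at the cost of a factor $n^C$. The total cost is $O(n^{2C(|I|-1)/h})$. Since $1-\alpha<\gamma$, this gives (\ref{spread}) with $\rho=O(1)$ for large $h$.

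\textit{Step 5: the face.} Independently, draw $X$ conditioned on the feasibility of $S\cup X$. Let $G$ be the face of tours containing $S\cup X$. A set $B$ lies in a tour of $G$ with probability $Z(S\cup B)/Z(S)$.

By a union bound, w.h.p. no tour of $G$ contains a cheat of any node, or a set $A_{\sigma_i}(\omega_a)+e_i(\omega_{a'})$ for two nodes at an unblocked port. By Lemma~\ref{union}, the pieces of any given $x$ lie in a tour of $G$ with probability at least $0.95-o(1)$. Fix an outcome with the first property in which more than $3/4$ of all $x$ are realized in this way.

Pass to the face of $G$ containing all blockers of ports and all frames of non-dummy nodes. Each such node now induces a member of its family $\J$ on $A_0\cup A_1$. By adjacency, we can pass to the face on which it induces $A_0$ or $A_1$.

No two of these nodes use the same port. At an unblocked port this was just arranged. At a blocked port it would put three edges at one city. These edges are distinct: every variable takes both values among the realized solutions, so a coincidence would put a cheat into one of them.

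We may therefore pass to the face on which every port without a dummy is used exactly once. All realized solutions remain, and every remaining tour encodes a solution. By the Sauer--Shelah lemma \cite{S72}, a set of more than $2^{2M-1}$ vectors in $\{0,1\}^{2M}$ takes all values on some $M$ coordinates. (This way of obtaining hardness from a large range comes from \cite{PSS08}.) Project to the edges $e_1$ at the ends of arms, one for each $x_i^1$ and $y_{ij}^{11}$ on these coordinates. The image is $\BQP(M)$, a contradiction.\qed
\end{proof}

\section{Closed walks in a large class}\label{s:walk}

Suppose that Theorem~\ref{main} fails. Then there is a tame sequence with $|F|\ge n^{(1/2+\varepsilon)n}$, where we may assume $\varepsilon<1/2$.

\subsection{The random tour}

We begin with the usual passage to a spread family \cite{ALWZ21}. Orient each tour. Choose a set $S$ of arcs maximizing $|F_S|n^{(1/2+\varepsilon/2)|S|}$, where $F_S$ is the set of oriented tours containing $S$. Since $|F_S|\le n^{n-|S|}$, we have $n-|S|\ge\varepsilon n$. Pass to the face containing the edges of $S$ and contract them. After renaming $n$ and $\varepsilon$, the uniform law $\mu_0$ on $F_S$ satisfies
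\begin{equation}\label{half}
\mu_0(B\subseteq H)\le n^{-(1/2+\varepsilon)|B|}\quad\text{for every set $B$ of arcs.}
\end{equation}
Orientations serve only to define random objects. Each arc stands for an undirected edge, and feasibility refers to all tours of the face. These still have degree two at every city and no subtours, and Theorem~\ref{adj} applies.

\begin{lemma}\label{ord}
Let $H$ have a law $\mu\le e^{o(n)}\mu_0$. Outside a set of $o(n)$ cities, uniformly, the successor or predecessor of a city is $(1/2+\varepsilon)$-fresh, and any two such variables form a $(1+2\varepsilon)$-fresh pair.
\end{lemma}
\begin{proof}
We treat pairs; single variables are treated first, in the same way. Fix $\beta<1+2\varepsilon$ and $\eta>0$. Call a pair of variables bad if some list of $n^\beta$ values, each describing two distinct arcs, has probability at least $\eta$. Suppose there are $\Omega(n)$ bad pairs at disjoint sets of cities. With positive probability $\Omega(n)$ of their lists are hit, and a third of these by disjoint pairs of arcs. By (\ref{half}), this has $\mu_0$-probability $2^nn^{-\Omega(n)}$, a contradiction. So a maximal disjoint collection covers $o(n)$ cities. Let $\beta\to1+2\varepsilon$ and $\eta\to0$ slowly.\qed
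\end{proof}

The remaining cities are called \textit{ordinary}.

A \textit{feature} is a pair $(Y,V)$ produced from $H$ by a fixed randomized procedure. The next inequality resembles entropic independence \cite{A22}.

\begin{lemma}\label{stab}
Let $V$ take at most $e^h$ values, and let $A>0$. For every law $\mu$ there is a law $\mu'\le e^{Ah}\mu$ such that, for every law $\lambda$,
\[A\,\E_\lambda\KL\big(\lambda(V\mid Y)\,\|\,\mu'(V\mid Y)\big)\le\KL(\lambda\,\|\,\mu').\]
\end{lemma}
\begin{proof}
Let $\mu'$ minimize $\Phi(\lambda)=\KL(\lambda\|\mu)+A\Ent_\lambda(V\mid Y)$. It also minimizes $\Psi(\lambda)=\KL(\lambda\|\mu)-A\E_\lambda\log\mu'(V\mid Y)$, since $\Psi\ge\Phi$ with equality at $\mu'$. The Gibbs variational formula gives $\Psi(\lambda)=\Phi(\mu')+\KL(\lambda\|\mu')$ and $\mu'\le e^{\Phi(\mu')}\mu\le e^{Ah}\mu$. The left side of the claim is $\Psi(\lambda)-\Phi(\lambda)$.\qed
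\end{proof}

We will \textit{stabilize} finitely many features in turn by this lemma. The $i$-th has $h=O(\log n)$ and $A=n/\log^{3i}n$, except that the last has $h=n^{o(1)}$ and $A=n^{1-\delta}$. All the resulting laws are at most $e^{o(n)}\mu_0$. Call a variable \textit{short} if it has $\exp(n^{1-\Omega(1)})$ values. Later stabilizations, followed by conditioning on a short variable, change the law of $V$ given $Y$ in a new draw of a stabilized feature by $o(1)$ on average.

\subsection{Blocks}

Write $H=(v_1,\dots,v_n)$ with $v_1$ fixed, and put $\xi=\varepsilon/10$. Let
\[a_t=-\log_n\mu_0(v_t\mid v_1,\dots,v_{t-1}),\qquad b_t=-\log_n\mu_0(v_t\mid v_{t+1},\dots,v_n).\]
Each sequence has sum at least $(1/2+\varepsilon)n$. Truncate its terms at $1$, which lowers the expected sum by $o(n)$.

Fix an odd $R>100/\xi$ and divide the positions into intervals of length $R^k$. The averages over these intervals form a bounded reverse martingale in $k$. So, for some bounded $k\ge1$, levels $k$ and $k+1$ are as close in mean square as we wish. An interval of level $k+1$ is a \textit{block}. Its middle subinterval, of length $J=R^k$, is the \textit{hole}. The rest consists of a \textit{left} and a \textit{right part} of length $L=(R-1)J/2$.

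With probability at least $\varepsilon$, the block averages of $a_t$ and $b_t$ have sum at least $1+\varepsilon$. Hence there is a multiple $\ell\in(0,1/2]$ of $\xi$ such that a random block is \textit{good} with positive probability, in the following sense:
\begin{itemize}
\item the averages of $a_t$ on the left part and of $b_t$ on the right part are at least $\ell+3\xi$;
\item the average of $a_t$ or of $b_t$ on the hole is at least $1-\ell+3\xi$;
\item the $i$-th city of the block has color $i$ for all $i$, in a fixed coloring of the cities.
\end{itemize}
A random coloring gives the last condition at a constant cost. Keep the tours with a positive fraction of good blocks.

For any law at most $e^{o(n)}\mu_0$, the chain rule shows that the conditional laws defining $a_t$ and $b_t$ change by $o(1)$ on average. So in a random good block the left part is $(\ell+3\xi)L$-fresh given all earlier cities, and the right part is equally fresh given all later cities. The hole is $(1-\ell+3\xi)J$-fresh.

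Stabilize the list of cities of a random block, together with the indicator of goodness. Then narrow goodness by two conditions on this list, keeping its probability positive.

First, call the first two and the last two cities of the hole its \textit{border}. W.h.p. some city of the hole has probability at most $n^{-(1-\ell+2\xi)}$ given the border, since only $n^{4+(1-\ell+2\xi)J}$ holes have none. Fix its position and call this city $z$.

Second, for each pair of positions in the block, consider $-\log_n$ of the probability of its pair of cities. These numbers converge jointly in law along a subsequence, with limits at least $1$. On a positive event, certain pairs of positions have value $1+o(1)$, and all others have value at least $1+c$, for a constant $0<c\le\xi/2$. Call the former pairs \textit{linked}.

The unlinked pairs are $(1+c)$-fresh. The cities linked to a city $u$ lie in a set $R(u)\ni u$ of size $n^{o(1)}$ depending only on $u$. It follows that being linked is an equivalence relation. By Lemma~\ref{ord}, consecutive positions are not linked. The number of good blocks is short, so it is concentrated, by stability.

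\subsection{Items}

A \textit{ghost hole} of a good block is an independent path drawn from the present law of a good hole with the same border. Group the blocks into windows of length $n^\ell$. Choose a random good block of $H$ and a ghost hole. Then choose two more such pairs independently, conditioned on the same window and the same city $z$ in the ghost hole. The result, sorted by position, is a \textit{triple}.

W.h.p. one block contributes at most $n^{\ell-1-2\xi+o(1)}$ to the sum of the probabilities of $z$ over the window, while this sum is at least $n^{\ell-1-\xi}$. So the three blocks are distinct and not consecutive w.h.p. Each has a law $\preceq$ that of a random good block, jointly with $H$.

Any two blocks $s<t$ of a triple give a closed walk $W$. It follows the ghost hole of $s$ from $z$, the right part of $s$, the \textit{middle path} of $H$ between the blocks, the left part of $t$, and the ghost hole of $t$ back to $z$. Call these right and left parts the two \textit{sides} of $W$.

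Let $Y$ consist of the positions of the blocks, the choice of $s,t$, the three ghost holes, and the middle path. Each side is $(\ell+2\xi)L$-fresh given $Y$ and the other side, since positions and ghost holes have only $O(n^{3J+3})$ values. Stabilize the sides given $Y$, and then the list of all cities of the three blocks and ghost holes.

For each side, condition on $Y$ and the other side. Repeatedly \textit{fix} a city whose conditional probability, given those already fixed, is at least $n^{-\ell-\xi}$. The remaining cities are \textit{free}. They are $(\ell+\xi)$-fresh given all these data. W.h.p. each side has two unlinked free cities, since otherwise it lies in a list of size $n^{(\ell+\xi)L+1+o(1)}$.

An \textit{index} consists of $Y$ and the fixed positions and cities of both sides. The cities in $Y$ also count as fixed. We associate three objects with an index.
\begin{itemize}
\item Its \textit{frame} consists of the edges between fixed cities on the path formed by the two sides and the middle path.
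\item An \textit{item} is the index with free cities drawn anew from their conditional law. It determines a closed walk $W$.
\item A \textit{spare} consists of the edges of an independent tour at the fixed cities of the sides and ghost holes.
\end{itemize}
Stabilize the edges of $H$ at the cities of an independent such list, given the list, and use the resulting law for spares.

Let $\delta>0$ be small in terms of $c$ and the length of a block. Finally, stabilize the edges of $H$ at $R(u)$, given a uniform city $u$. Denote the law of this piece, labeled by $u$, by $\nu_R$. Put $N=n^{1-\ell-3\delta}$.

\begin{lemma}\label{world}
There are $N$ triples and faces $F_0\subseteq F_1\subseteq\dots\subseteq F_{\log n}$ with the following properties, where the index is uniform among the $3N$ indices of these triples.
\begin{enumerate}
\item[\textup{(a)}] Each free city of an item and each far end of a spare edge is w.h.p. ordinary, is $1$-fresh, and is $(\ell+\xi)$-fresh given the index. Two unlinked free cities, or the far ends of two spare edges, form a $(1+c)$-fresh pair.
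\item[\textup{(b)}] The following laws form a system in $F_0$ at scale $N$: the path formed by the sides and the middle path of an item; the spare; each two-edge path of a ghost hole; each two-edge path of $W$ avoiding the middle path and not centered at $z$.
\item[\textup{(c)}] Let $i<\log n$, and let a set $S$ of at most $n^{1-2.9\delta}$ edges be feasible in $F_i$. Then $S$ together with $n^{1-2\delta}$ independent pieces from $\nu_R$ is feasible in $F_{i+1}$ with probability at least $\exp(-n^{1-2.5\delta})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $H$, then $N$ independent triples with their indices. Also draw batches $X_0,\dots,X_{\log n}$, each consisting of the edges of $H$ at $R(u)$ for $n^{1-2\delta}$ uniform cities $u$. Let $F_i$ be the face of tours containing $X_i,X_{i+1},\dots$. All these data are short. We show that they have the properties w.h.p.

(a) For a single random triple the assertions follow from the construction and Lemma~\ref{ord}, since each city concerned has a law $\preceq$ the uniform one. Cities on opposite sides count as unlinked. Ordinariness and freshness given the index pass to a typical list of triples by Markov's inequality.

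Let $V$ be one of the cities or pairs in (a). Delete from its law given the index the atoms above $n^{-\ell-\xi+o(1)}$. Given $H$, the average of these vectors over the triples differs from its mean by $n^{-1-\xi+3\delta+o(1)}$ in expected squared Euclidean norm. So the two differ by $o(1)$ on every set of at most $n^{1+c}$ values. If the most likely values of $V$ violated (a), they would therefore also catch $V$ for a new triple. They form a short variable, so this contradicts stability.

(b) Draw $N/\log n$ pieces of each kind. Almost all come from distinct triples. By stability, the free cities in the pieces of the first kind can be coupled in turn with the true ones, so that almost all these pieces lie in $H$. Condition on the true paths and the batches.

By stability of the lists of cities, the other pieces can be coupled with independent samples from their unconditional laws. These are the law of a spare and laws $\preceq$ that of the two-edge path at a uniform city. Independent samples from these two laws almost fit into a tour drawn from the conditional law of $H$, by the last two stabilizations. That tour lies in $F_0$ and contains the true paths.

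(c) By Lemma~\ref{stab} and the chain rule, $X_i$ given the later batches has expected divergence $n^{1-3\delta+o(1)}$ from an independent sample. Given the later batches, consider the sets $S$ violating the conclusion of (c). By a union bound, an independent sample is feasible with one of them with probability at most $\exp(-n^{1-2.5\delta}/2)$. For $X_i$ this probability is therefore at most $n^{-\delta/2+o(1)}$. Sum over $i$.\qed
\end{proof}

Fix these triples and faces. From now on, unless stated otherwise, a system contains the laws in (b) and is taken at scale $N$ in $F_i$ for some $i=o(\log n)$. Adding a law may increase $i$. Theorem~\ref{adj} applies with $\alpha=\ell+\xi$.

\section{Degrees along the 1-skeleton}\label{s:deg}

We form patterns from a bounded number of items, each with a law $\preceq$ the one in Lemma~\ref{world}. Items may share prescribed free cities. Each is declared \textit{bound} or \textit{loose}, and the frame of the pattern is the union of the frames of the bound items.

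A bound item may contribute non-frame edges of the part of $W$ that joins its two outermost free cities through the middle path. A loose item may contribute edges of its ghost holes, and edges of $W$ avoiding the middle path. The fixed cities met by contributed edges are \textit{anchors}. The pattern is \textit{admissible} if:
\begin{itemize}
\item[(A1)] each index is $c/2$-fresh given any other item;
\item[(A2)] the free cities met by its edges are distinct, apart from the prescribed sharing, and fall into clusters. Each cluster lies in $R(u)$ for a representative $u$ among its cities, and any two representatives form a $(1+c/2)$-fresh pair.
\end{itemize}
The sizes of all patterns below are bounded in terms of $c$ and the length of a block, so $\delta$ can be taken small relative to them.

By (A1) and the union rule, a piece of the system determined by one item can be united with the whole frame. Indeed, the density of $j\ge2$ of the pieces involved is $O(N^{j-1}n^{-c/3})$. The same holds for a piece determined by two items, if each index whose frame is to be attached is $c/2$-fresh given both.

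A \textit{completion} takes the non-frame edges at the anchors of each bound item from an independent item with the same index. At the anchors of each loose item it takes the edges of an independent spare. With the frame, it gives every anchor degree two, and its law can be added by the same argument. We now include the frame in every piece without mentioning it.

\begin{lemma}\label{stubs}
Let $U$ be a bounded random set of w.h.p. ordinary, $1$-fresh cities satisfying \textup{(A2)}, given jointly with an admissible pattern. Let $K$ be a completion, independent of these data given the indices. Then one can add the law of $K\cup T$, where $T$ consists of two edges at each city of $U$, and the far end of each is $(1/2+\varepsilon)$-fresh given all the other data.
\end{lemma}
\begin{proof}
\textit{Step 1.} Draw $k=Nn^{-o(1)}$ patterns with their sets $U$ and completions, and $k$ pieces from each law of the system. Let $S$ be the union of the frames, completions, and system pieces that lie in a best tour of $F_i$. It has $O(n^{1-3\delta})$ edges.

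The set $S$ depends on the patterns and the sets $U$ only through $O(k)$ bits and the multiset of indices with their roles. Such a multiset has entropy $O(k\log(2N/k))=o(k\log n)$. By the chain rule, for $t\le k/2$, pattern $t+1$ with its set $U$ has mutual information $o(\log n)$ with $S$ and the first $t$ patterns and sets.

Apply Lemma~\ref{pin}. Given $S$ and a prefix, the next $k'=Nn^{-o(1)}$ sets $U$ can be coupled with independent ones. By (\ref{info}), their law w.h.p. retains the assumed freshness. It suffices to work with an arbitrary sequence of such typical conditions.

\textit{Step 2.} Work at scale $n^{1-2\delta}$ in the face of $F_{i+1}$ containing $S$. A \textit{copy} is obtained by drawing, independently for each cluster, the edges at its cities from $\nu_R$ given its representative. By (A2), the pieces involved satisfy (\ref{spread}), outside an event of probability $o(1)$, with $\rho=n^{o(1)}$ and $\Lambda=n^{1-c/(3|U|)}$. By Lemmas~\ref{world}(c) and~\ref{union}, the law of a copy is a system.

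Take independent copies $C_0,\dots,C_{2|U|}$ and a complete family for their union. Consider its face of sets with degree two on $U$. Start with $B=C_0$. Suppose that $B$ uses only copies before $C_j$ and has two edges from one copy. In the face of subsets of $B\cup C_j$, some neighbor $B'$ of $B$ omits one of these two edges, because $C_j$ does.

We claim that $B'$ still meets every copy that $B$ meets. Otherwise it loses all edges of some copy. It then loses at least two edges in total, and so gains two edges of $C_j$. By Lemma~\ref{ord}, the far ends of these two edges and of an edge of the lost copy are terminals with $\alpha=2\varepsilon$. This contradicts Theorem~\ref{adj}.

Thus $B'$ meets more copies than $B$. Repeating, we reach a member $T$ whose edges come from different copies. It is one of boundedly many choices, so its far ends are as fresh as claimed.

Hence almost all of the $k'$ patterns receive a set $T$ within one tour containing $S$. Lemma~\ref{select}(a), applied in $F_{i+1}$, finishes the proof.\qed
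\end{proof}

\begin{lemma}\label{degree}
The system can be extended so that a given admissible pattern has a complete family $\J$ with the following property w.h.p.: the degree vectors of adjacent vertices of $\conv\J$ are at $\ell_1$-distance at most two.
\end{lemma}
\begin{proof}
Let a completion have $p$ edges, and draw independent completions $K_0,\dots,K_p,K_*$. Let $U$ consist of the free cities of the pattern and the far ends of $K_0,\dots,K_p$. By Lemma~\ref{world}(a), Lemma~\ref{stubs} applies. Add the laws of $K_*\cup T$ and of each $K_i$. Take a complete family $\J^+$ for all these edges and those of the pattern.

The set $K_*\cup T$ is w.h.p. feasible. It gives degree two, using fresh edges, to all anchors and cities of $U$. So these cities are distinct, and the bounds on their degrees are valid for $\J^+$. Edges of $T$ supply terminals. So does an edge of a completion, if the two sets under consideration contain no other edge of that completion and no edge of $T$ at its far end.

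\textit{Step 1.} Call a member $B\subseteq K_0\cup\dots\cup K_p$ of $\J^+$ \textit{full} if it gives all anchors degree two. We claim that edges of $T$ extend it within $\J^+$ to degree two on $U$.

Extend it by as many edges as possible. Consider the face of subsets of $B\cup K_*\cup T$ with degree two at the anchors. If the claim fails, $K_*\cup T$ has a larger total degree on $U$, and hence so does some neighbor of our extension. This neighbor replaces $d\ge1$ edges of $B$ by $d$ edges of $K_*$, and gains at least $d+1$ edges of $T$. For $d\ge2$ we get three terminals from $T$. For $d=1$ we get two from $T$ and one from $K_*$. Both contradict Theorem~\ref{adj}.

So the polytope of full sets is a projection of the face of their extensions with degree two on $U$. Each of its edges lifts to an edge of that face, which changes at most two edges of $T$. Adjacent full sets therefore have degree vectors on $U$ at distance at most two.

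\textit{Step 2.} Start with $B=K_0$. For $i=1,\dots,p$, move to a neighbor with fewer edges of $K_0$ among the full subsets of $B\cup K_i$. Exchanging $d$ edges changes the degree vector by $2d$, so $d=1$. At the end, $B$ has one edge from each of $K_1,\dots,K_p$. Add the edges of $T$ at the free cities of the pattern, as Step 1 allows. The resulting set $D\in\J^+$ gives degree two to all cities of the pattern. Among subsets of $D$ and the pattern, any three edges of $D$ supply terminals.

\textit{Step 3.} Let $\J$ be the restriction of $\J^+$ to the pattern. Each member of $\J$ extends by edges of $D$ to degree two at all cities of the pattern. Otherwise, as in Step 1, a neighbor of a largest extension would lose $d\ge1$ edges of the pattern and gain at least $2d+1\ge3$ edges of $D$. Lifting the edges of $\conv\J$ to the face of these extensions proves the lemma.\qed
\end{proof}

W.h.p. $\J$ contains all single edges, by Lemma~\ref{world}(b). For edges at a common city, write $e\parallel f$ if $e=f$ or $\{e,f\}\notin\J$.

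\begin{corollary}\label{par}
W.h.p. the relation $\parallel$ is transitive at every city, and any two edges of a minimal nonmember of $\J$ share a city.
\end{corollary}
\begin{proof}
If $e\parallel f\parallel g$ but $e\nparallel g$, then $\{e,g\}$ and $\{f\}$ are adjacent. If disjoint edges $e,f$ lie in a minimal nonmember $B$, then $B-e$ and $B-f$ are adjacent. In both cases the degree vectors are at distance four.\qed
\end{proof}

\section{Forcing a subtour}\label{s:sub}

Apply Corollary~\ref{par} to one loose item and the edges of its ghost holes at $z$, identifying equal cities. Let $f_i$ enter and $f_i'$ leave $z$ in the $i$-th hole. If $f_t\parallel f_s'$ for all $s<t$, then
\[f_2\parallel f_1'\parallel f_3\parallel f_2',\]
contrary to Lemma~\ref{world}(b). So, on a positive event, the two-edge path of $W$ at $z$ is in the system too. Restrict the items to this event, and fix the positions of their free cities.

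On each side choose two unlinked free cities with no free city between them. These four cities are the \textit{junctions}. At a junction, the \textit{inner} edge of $W$ points toward the middle path, and the other edge is \textit{outer}. For an item $a$, we write $e_a,e_a'$ for the inner and outer edge when $a$ is bound. When $a$ is loose, we write $g_a$ for the outer edge and $g_a'$ for the inner one.

Put $\beta=c/10$. We will attach \textit{references} to items, at most one per junction. A reference at a junction $u$ is another item $r$, with a law $\preceq$ the original one and the same city $u$, which is $\beta$-independent of the item given $u$. The \textit{state} at the junction is $u$ together with its reference, if any.

Fix two junctions $p,q$. A \textit{ring} is a cyclic sequence of items, alternately bound and loose, in which consecutive items share their state at $p$ and at $q$ in turn.
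\begin{itemize}
\item If $p,q$ are on opposite sides, bound items contribute the path of $W$ between them through the middle path, and loose items contribute the path through $z$.
\item If they are on the same side, all items contribute the path between them within this side.
\end{itemize}
These paths form a closed walk of length $O(n^\ell)$. References are not part of this pattern.

\begin{lemma}\label{ring}
For any law of items with references, there is an admissible ring of bounded length whose items have laws $\preceq$ the given one. Consecutive items are $\beta$-independent given their common state, and each index is $c/2$-fresh given any two consecutive other items.
\end{lemma}
\begin{proof}
Consider the stationary walk $s_0,a_1,s_1,a_2,\dots$, where $a_k$ is drawn given the state $s_{k-1}$, and $s_k$ is its state at the other junction. The entropies $h_j=\Ent(a_j\mid s_0)$ are $O(\log n)$ and increase over even $j$. For $j$ divisible by four,
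\[\sum_{k\le j/2}I(a_k;a_j\mid s_{k-1})=h_j-h_{j/2}.\]
For some power of two $j$, bounded in terms of $c$ and the length of a block, this is at most $(\beta/10)\log n$.

Form a ring from two walks of length $j$, independent given $s_0,s_j$. By (\ref{info}) and reversibility, we can condition on an event of probability at least $1/2$ with the following property. In either walk, each item is $\beta$-independent of the item at the farther end, given its state toward the nearer end. By the Markov property, we may also reveal the other walk and everything toward the nearer end.

Given the city at a junction, the index and every free city not linked to it are $c$-fresh, by Lemma~\ref{world}(a). Given the state, they are $(c-\beta)$-fresh. So they remain $(c-2\beta)$-fresh given everything on that side in the same walk, and also given the data in the preceding paragraph. Any two consecutive other items are covered by one of these cases. This proves the assertions on indices and on consecutive items.

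The clusters are the classes of linked cities, merged at shared junctions. Their cities are distinct by the coloring when $p,q$ are on opposite sides, and they are singletons otherwise. Two clusters meeting a common item satisfy (A2) by Lemma~\ref{world}(a).

For two other clusters in one walk, take the first item meeting the later cluster. This cluster is not linked to the preceding junction, so it is $(c-\beta)$-fresh given the earlier one. If no walk meets both, take the item of one cluster closest to an end of its walk. The cluster is then $(c-2\beta)$-fresh given the other walk. All representatives are $1$-fresh, so (A2) follows.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
Take a ring from Lemma~\ref{ring}. At each shared junction, consider the two edges of the closed walk together with the frame of the bound item. Add this piece on a largest possible event, so that it is excluded on the complement.

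We claim that some junction \textit{fails}, meaning that this complement is positive. Otherwise we can unite these pieces with the whole frame. Then every two contributed edges with a common city form a member of the family in Lemma~\ref{degree}. The contributed edges form disjoint paths or a cycle of length greater than three. By Corollary~\ref{par}, the family has no nonmembers. So a tour contains the entire closed walk, and hence a cycle of length $O(n^\ell)<n$. This is impossible.

We now give each of the four junctions a \textit{rank}, initially $0$.
\begin{itemize}
\item At rank $0$ there is no reference.
\item At rank $1$ an item $a$ has a reference $r$, and $\{e_a,g_r\}$ with the frame of $a$ is excluded.
\item At rank $2$, in addition, $\{g_a,g_r\}$ without any frame is excluded.
\end{itemize}
Ranks persist under extensions of the system and under passing to a law $\preceq$ the present one.

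Suppose a ring fails at $u$, between a bound item $a$ and a loose item $b$, and condition on the failure. If they share a reference $r$, then $a$ is $2\beta$-independent of $(b,r)$ given $u$, and $b$ is $\beta$-independent of $r$. Neighbors of $u$ on $W$ are not linked to it. So the edges at $u$ used below form an admissible pattern with $a$ bound and $b,r$ loose, and Corollary~\ref{par} applies.

As long as each side has a junction of rank below $2$, take a ring on two such junctions, one from each side.
\begin{itemize}
\item If it fails at rank $0$, pass to the conditional law of $a$, with $b$ as its new reference. The rank becomes $1$.
\item If it fails at rank $1$, then $g_b\parallel e_a\parallel g_r$. So $\{g_b,g_r\}$ with the frame of $a$ is excluded. It is also excluded without the frame, because the index of $a$ is $c/2$-fresh given $(b,r)$ and the union rule would attach it. Pass to the conditional law of $b$. The rank becomes $2$.
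\end{itemize}
After at most eight rounds, both junctions on one side have rank $2$. Take a ring on these two. At each of its junctions, $e_a\parallel g_r\parallel g_b$.

At the junction nearer to the middle path, the ring uses $e_a'$ and $g_b$, so a failure gives $e_a'\parallel e_a$. At the other junction it uses $e_a$ and $g_b'$, so a failure gives $g_b'\parallel g_b$. Both contradict Lemma~\ref{world}(b). Thus this ring does not fail, contrary to the claim.\qed
\end{proof}

\section{Clique number and complexity}\label{s:cons}

\begin{theorem}\label{cons}
Let $\varepsilon>0$, and let $F_n$ be classes of undirected or directed tours with $|F_n|\ge n^{(1/2+\varepsilon)n}$ for all large $n$. There is $\theta=\theta(\varepsilon)>0$ such that:
\begin{enumerate}
\item for large $n$, the 1-skeleton of $\conv F_n$ has clique number at least $2^{n^\theta}$;
\item for large $n$, the extension complexity of $\conv F_n$ is at least $1.5^{n^\theta}$;
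\item if $F_n$ can be searched in polynomial time for all symmetric metric integer weights, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Forgetting orientations is a linear map that at most halves the number of tours. So in both cases Theorem~\ref{main} gives a face with a linear map onto $\BQP(m)$, $m=\lceil n^\theta\rceil$, that takes vertices to vertices.

The 1-skeleton of $\BQP(m)$ is complete \cite{P89}. Fix a linear function with distinct values on tours, and take its maximizer over each of the $2^m$ vertices of $\BQP(m)$. The tours over two given vertices form a face. Adding a suitable multiple of a coordinate that separates these vertices makes the two chosen tours the only maximizers on this face. Hence the chosen tours form a clique.

Extension complexity does not increase on passing to faces and projections, and for $\BQP(m)$ it is at least $1.5^m$ \cite{KW15}.

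A face of a $0/1$-polytope is the set of minimizers of an integer vector $w$ of polynomial bit size. Take such a vector for the undirected face, together with the coordinates of the projection, as advice. Adding a large multiple of $w$ reduces linear optimization over $\BQP(m)$, and hence maximum cut on $m$ vertices, to searching $F_n$. Adding a large constant to all edge weights makes them metric.\qed
\end{proof}

The polytope of the assignment neighborhood is a linear image of a Birkhoff polytope, so its extension complexity is $O(n^2)$. In particular, its faces project onto $\BQP(m)$ only for $m=O(\log n)$. The constant $1/2$ is therefore optimal in Theorem~\ref{main} and in parts 2 and 3 of Theorem~\ref{cons}.

\section{Conclusion}

Table~\ref{tab} compares the result with the classes considered earlier.

\begin{table}
\centering
\caption{Size, search time, and clique number for classes of tours}\label{tab}
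\begin{tabular}{l|c|c|c}
Class & Size & Search time & Clique number\\\hline
Pyramidal tours & $2^{\Theta(n)}$ & $O(n^2)$ & $\Theta(n^2)$\\
With step-backs & $2^{\Theta(n)}$ & $O(n^2)$ & $\Theta(n^2)$\\
Assignment & $n^{(1/2-o(1))n}$ & $O(n^3)$ & not studied here\\\hline
Any large class & $\ge n^{(1/2+\varepsilon)n}$ & \begin{tabular}{c}not polynomial\\unless $\mathrm{NP}\subseteq\mathrm{P/poly}$\end{tabular} & $\ge2^{n^\theta}$
\end{tabular}
\end{table}

Above the exponent $1/2$, large cliques and computational hardness always occur together, and one face accounts for both. Our proof does not give an explicit value of $\theta(\varepsilon)$, and we do not claim that $1/2$ is the threshold for the clique number.

\begin{thebibliography}{99}
\bibitem{ALWZ21} Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma. Ann. Math. \textbf{194}, 795--815 (2021)
\bibitem{A22} Anari, N., Jain, V., Koehler, F., Pham, H.T., Vuong, T.-D.: Entropic independence: optimal mixing of down-up random walks. In: STOC (2022)
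\bibitem{B83} Bondarenko, V.A.: Nonpolynomial lower bounds for the complexity of the traveling salesman problem in a class of algorithms. Autom. Remote Control \textbf{44}, 1137--1142 (1983)
\bibitem{BN18} Bondarenko, V.A., Nikolaev, A.V.: On the skeleton of the pyramidal tours polytope. arXiv:1710.06286
\bibitem{CS24} Campos, M., Samotij, W.: Towards an optimal hypergraph container lemma. arXiv:2408.06617
\bibitem{DW00} Deineko, V.G., Woeginger, G.J.: A study of exponential neighborhoods for the travelling salesman problem and for the quadratic assignment problem. Math. Program. \textbf{87}, 519--542 (2000)
\bibitem{EOO98} Enomoto, H., Oda, Y., Ota, K.: Pyramidal tours with step-backs and the asymmetric traveling salesman problem. Discrete Appl. Math. \textbf{87}, 57--65 (1998)
\bibitem{F15} Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM \textbf{62}, 17 (2015)
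\bibitem{G99} Gutin, G.: Exponential neighbourhood local search for the traveling salesman problem. Comput. Oper. Res. \textbf{26}, 313--320 (1999)
\bibitem{GY03} Gutin, G., Yeo, A.: Upper bounds on ATSP neighborhood size. Discrete Appl. Math. \textbf{129}, 533--538 (2003)
\bibitem{J90} Janson, S.: Poisson approximation for large deviations. Random Struct. Algorithms \textbf{1}, 221--229 (1990)
\bibitem{KW15} Kaibel, V., Weltge, S.: A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete Comput. Geom. \textbf{53}, 397--401 (2015)
\bibitem{M14} Maksimenko, A.: Complexity of LP in terms of the face lattice. arXiv:1410.7082
\bibitem{N22} Nikolaev, A.V.: On 1-skeleton of the polytope of pyramidal tours with step-backs. arXiv:2202.03011
\bibitem{P89} Padberg, M.: The Boolean quadric polytope: some characteristics, facets and relatives. Math. Program. \textbf{45}, 139--172 (1989)
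\bibitem{PSS08} Papadimitriou, C., Schapira, M., Singer, Y.: On the hardness of being truthful. In: FOCS (2008)
\bibitem{RT12} Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. In: SODA (2012)
\bibitem{SD81} Sarvanov, V.I., Doroshko, N.N.: Approximate solution of the traveling salesman problem by a local algorithm with scanning neighborhoods of factorial cardinality in cubic time (in Russian). Software: Algorithms and Programs \textbf{31}, Minsk (1981)
\bibitem{S72} Sauer, N.: On the density of families of sets. J. Combin. Theory Ser. A \textbf{13}, 145--147 (1972)
\bibitem{SJ89} Sinclair, A., Jerrum, M.: Approximate counting, uniform generation and rapidly mixing Markov chains. Inf. Comput. \textbf{82}, 93--133 (1989)
\end{thebibliography}
\end{document}
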